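\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip{\bf #1}\ \ }
\begin{document}

\begin{center}
{\LARGE\bf Robust Strictly Positive Real Synthesis of Optimal Degree for Convex Combinations of Polynomial Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm
\noindent Abstract\quad Let $A(s)$ and $B(s)$ be real $r\times r$ Hurwitz polynomial matrices of degree $n$, where a Hurwitz matrix is required to have a nonsingular leading coefficient. We prove that all their convex combinations are Hurwitz of degree $n$ if and only if there are Hurwitz polynomial matrices $C(s)$ and $D(s)$, of degrees $rn$ and $(r-1)n$, for which $C(DA)^{-1}$ and $C(DB)^{-1}$ are both strictly positive real. For every $r$ and $n$ there is a pair, not required to be monic, for which neither degree can be lowered. Already for $r=2$ the factor $D$ cannot in general be omitted, even if $C$ is a rational matrix of arbitrary order. For a stable plant of McMillan degree $d$ with one repeated real uncertain gain, the same method shows that proper multipliers with the prescribed denominator $(\alpha^2-s^2)^{2d}$ give an exact robust stability test.

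\smallskip
\noindent Keywords\quad Strict Positive Realness, Robust Synthesis, Multivariable Systems, Polynomial Matrices, Stability Multipliers

\bigskip

Passivity arguments in absolute stability and adaptive identification require certain transfer functions to be strictly positive real (SPR) \cite{DB87,DV75}. When the plant is uncertain, one fixed filter has to achieve this for a whole family \cite{ADK90}. For scalar systems the basic cases are now understood. Multivariable plants are described by polynomial matrices, and for them the basic question is the following.

\smallskip
{\it Given two $r\times r$ polynomial matrices of degree $n$ whose convex combinations are all stable, which fixed filters make both of them SPR, and what degree must these filters have?}
\smallskip

For $r=1$ and $n=6$, Yu and Wang \cite{YW03} showed that a stable segment has a common SPR numerator of degree $n$. The restriction on $n$ was removed in \cite{YWA04}, and a formally verified proof by convex separation was given in \cite{XXJ26}. For monic interval polynomials the corresponding statement holds exactly when $n\le 9$ \cite{XDJ26}. Rational filters of bounded order for coefficient ellipsoids were obtained in \cite{BTV01}, and design by linear matrix inequalities is treated in \cite{Hen02}. All these results are scalar.

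For $r>1$ the closest results are qualitative. At a single frequency, $(D,G)$-scaling is lossless for one repeated real parameter \cite{MSF97}, and frequency-dependent scalings can be approximated by rational multipliers \cite{CTB99}. Approximation gives no control of the order as the segment approaches instability, and we know of no earlier bound in terms of $r$ and $n$ alone. Without such a bound, the failure of a multiplier search at a given order is inconclusive.

This paper answers the question for all $r$ and $n$. A filter on one side does not suffice in general. Filters on both sides always do, and we determine their worst-case degrees exactly. The scalar segment theorem is the case $r=1$ and is not used in the proof.

We write $M^\dagger$ for the conjugate transpose of $M$, and $\He M=(M+M^\dagger)/2$. The degree of a polynomial matrix is the largest degree of its entries. The set $H_r^n$ consists of the real $r\times r$ polynomial matrices of degree $n$ that have a nonsingular leading coefficient and are nonsingular for $\re s\ge0$. Throughout, $L_\lambda=(1-\lambda)A+\lambda B$.

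\head{Definition 1} A square real rational matrix $G(s)$ is SPR if

(i) $G$ is proper;

(ii) $G$ is analytic for $\re s\ge 0$;

(iii) $\He G(j\omega)>0$ for all $\omega\in\R\cup\{\infty\}$.

\smallskip
The minimum principle, applied to the functions $\re\,\xi^\dagger G(s)\xi$, gives the following.

\head{Property 1} If $G$ is SPR, then $\He G(s)>0$ for $\re s\ge0$ and for $s=\infty$, and $G^{-1}$ is SPR. Convex combinations of SPR matrices are SPR.

\medskip
Our main result is Theorem 1. Theorems 2 and 3 show that its degrees and its two-sided form are both needed.

\head{Theorem 1} {\it Let $r,n\ge1$ and $A,B\in H_r^n$. There exist
$$C\in H_r^{rn},\qquad D\in H_r^{(r-1)n}$$
such that $C(DA)^{-1}$ and $C(DB)^{-1}$ are both SPR if and only if
\begin{equation}\label{seg}
L_\lambda\in H_r^n\qquad\mbox{for all }\lambda\in[0,1].
\end{equation}
In that case $C(DL_\lambda)^{-1}$ is SPR for all $\lambda\in[0,1]$.}

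\head{Theorem 2} {\it For all $r,n\ge1$ there are $A,B$ satisfying (\ref{seg}) with the following property. If $C,D$ are real $r\times r$ polynomial matrices, $\det D\not\equiv0$, and $C(DA)^{-1}$, $C(DB)^{-1}$ are both SPR, then $\deg C\ge rn$ and $\deg D\ge(r-1)n$.}

\head{Theorem 3} {\it The monic matrices
$$A=(s+1)^3I,\qquad B=(s+1)^3I+t\begin{pmatrix}-s&1\\-s^2&s\end{pmatrix}$$
satisfy (\ref{seg}) for every real $t$. For all sufficiently large $t$, no rational matrix $K$ makes $KA^{-1}$ and $KB^{-1}$ both SPR, and none makes $A^{-1}K$ and $B^{-1}K$ both SPR.}

\medskip
The lemmas behind Theorems 1 and 2 also apply to feedback loops.

\head{Theorem 4} {\it Let $M(s)$ be a square proper real rational matrix of McMillan degree $d$ with no poles in $\re s\ge0$, and fix $\alpha>0$. The following are equivalent.

(i) $\det(I+\lambda M(s))\ne0$ for all $\lambda\in[0,1]$, both for $\re s\ge0$ and for $s=\infty$.

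(ii) There is a real polynomial matrix $W$ such that $\Pi=W/(\alpha^2-s^2)^{2d}$ is proper and
$$\He\Pi(j\omega)>0,\qquad \He\big[\Pi(j\omega)(I+M(j\omega))\big]>0\qquad(\omega\in\R\cup\{\infty\}).$$
For each $d\ge2$, some $M$ of McMillan degree at most $d$ satisfies (i) but fails (ii) whenever the exponent is replaced by an integer less than $d-1$.}

\medskip
Necessity in Theorem 1 and its last assertion follow from Property 1. Indeed, $DL_\lambda C^{-1}$ is SPR, so it is nonsingular for $\re s\ge0$ and at infinity.

For sufficiency we look for a polynomial matrix $Z$ such that $\He(ZA)$ and $\He(ZB)$ are positive on the imaginary axis, and then factor $Z$. If $Z$ does not exist, separation produces two Hermitian forms of opposite signature which are nonnegative on a common subspace. We show that this subspace has more than half the total dimension, a contradiction. Separation is also the first step in \cite{XXJ26}, and signatures are compared with dimensions in a related way for sums of squares in \cite{BGP16}.

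An induction on $r$ changes the row and column degrees, so it is convenient to use vector bundles on the Riemann sphere. We take the coordinate $x$ given by $s=jx$. The region $\re s\ge0$ is then the closed lower half-plane.

By the Birkhoff--Grothendieck theorem \cite{Gro57}, each holomorphic vector bundle $V$ on the sphere is a direct sum $\bigoplus\cO(k_i)$. We call the integers $k_i$ its {\it indices}. The space $\Gamma(V)$ of global sections consists of the polynomial rows whose $i$-th entry has degree at most $k_i$. Put
$$\deg V=\sum k_i,\qquad e(V)=\sum(k_i+1),\qquad\mbox{and note that}\quad \dim\Gamma(V)=\sum\max(k_i+1,0).$$
Bundles are identified with their sheaves of sections. The {\it saturation} of a subsheaf is the subbundle with the same generic fibre. We use the following standard facts.

\head{Property 2} (a) There is no nonzero map $\cO(k)\to\cO(l)$ for $k>l$. Hence, if $V\to W$ is generically onto and all indices of $V$ are at least $k$, so are those of $W$.

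(b) If $V\to W$ is generically bijective, the decreasingly ordered indices of $V$ are termwise at most those of $W$, and the cokernel has dimension $e(W)-e(V)$.

(c) Both $\deg$ and $e$ are additive in exact sequences of bundles. If a subbundle $V_1\subset V$ has nonnegative indices, then $\Gamma(V)\to\Gamma(V/V_1)$ is onto.

\head{Definition 2} A {\it pencil} of rank $r$ is a pair of maps $A,B:F\to E$ between bundles of rank $r$. Its {\it degree} is $d=\deg E-\deg F$. It is {\it stable} if every $L_\lambda$, $\lambda\in[0,1]$, is invertible at every point of the closed lower half-plane, including $\infty$. A {\it multiplier} is a finite family of pairs $(p_k,q_k)\in\Gamma(E)\times\Gamma(F)$ such that
\begin{equation}\label{mult}
\re\sum_k\overline{\xi(p_k)}\,\xi(Aq_k)>0,\qquad \re\sum_k\overline{\xi(p_k)}\,\xi(Bq_k)>0
\end{equation}
for every $x\in\R\cup\{\infty\}$ and every nonzero linear form $\xi$ on the fibre of $E$ at $x$.

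\medskip
For a stable pencil put $\chi(x,\mu)=\det(B-\mu A)$. This polynomial is defined up to a constant factor, and has degree $d$ in $x$ and degree $r$ in $\mu$. Subbundles $F_1\subset F$ and $E_1\subset E$ of equal rank form a {\it subpencil} if $A$ and $B$ map $F_1$ into $E_1$. The polynomial $\chi$ is then the product of those of the subpencil and the quotient pencil. Both are therefore stable, and their degrees are nonnegative with sum $d$.

Call a stable pencil {\it primitive} if $\chi$ has no nonconstant factor depending on only one variable. Equivalently, no nonzero linear combination of $A$ and $B$ is singular everywhere, and at no point are all these combinations singular.

For a polynomial or polynomial matrix $f$, let $f^*$ be obtained by conjugating the coefficients and transposing. {\it For a primitive pencil, $\chi$ and $\chi^*$ are coprime.} Indeed, $\chi(x,0)$ has the full degree $d$, so every nonconstant factor of $\chi$ retains its positive degree in $x$ at $\mu=0$. A common factor would give a common root of $\chi(x,0)$ and $\chi^*(x,0)$. But their roots lie in opposite open half-planes.

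Let $T=B\circ A^{-1}$, a meromorphic endomorphism of $E$.

\head{Lemma 1} {\it Consider a primitive pencil of degree $d$ in which all indices of $E$ are at least $d$. Let $Q=E/E'\neq0$ be a quotient sheaf supported at finitely many finite points, and regard it as a finite-dimensional vector space. Suppose that at these points $A$ is invertible and $T$ preserves $E'$. Suppose also that the operators $x$ and $T$ are self-adjoint for a nondegenerate Hermitian form on $Q$. Then the image $S$ of $\Gamma(E)$ in $Q$ satisfies $2\dim S>\dim Q$.}

\head{Proof} Let $k_1\ge\dots\ge k_r$ be the indices of $E'$. We have
$$\dim S=e(E)-\sum\max(k_i+1,0),\qquad \dim Q=e(E)-\sum(k_i+1).$$
Thus we must prove
\begin{equation}\label{goal}
\sum|k_i+1|<e(E).
\end{equation}

Let $F'\subset F$ be the preimage of $E'$ under $A$. Then $F/F'\cong Q$ and $BF'\subset E'$. So $A,B:F'\to E'$ is a pencil with the same degree $d$ and the same polynomial $\chi$. The indices $k'_1\ge\dots\ge k'_r$ of $F'$ satisfy $k'_i\le k_i$ and $\sum(k_i-k'_i)=d$.

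Call $c$ a {\it cut} if $c\in\{0,r\}$ or $k'_c>k_{c+1}$. By Property 2(a), at a cut the first $c$ summands of $F'$ and $E'$ form a subpencil. Let $c_0$ be the number of nonnegative $k_i$. Let $a$ be the largest cut with $a\le c_0$, and $b$ the smallest cut with $b\ge c_0$. The pencil is block triangular with three possibly empty diagonal blocks, of ranks
$$r_1=a,\qquad r_2=b-a,\qquad r_3=r-b.$$
Denote their degrees by $d_i$ and their polynomials by $\chi_i$, so that $d=d_1+d_2+d_3$ and $\chi=\chi_1\chi_2\chi_3$.

If $a<b$, then $k_{a+1}\ge0>k_b$ and no cut lies strictly between $a$ and $b$. For $a<i\le b$ this gives
$$|k_i+1|\le k_{a+1}-k_b=\sum_{a<c<b}(k_c-k_{c+1})\le\sum_{a<c<b}(k_c-k'_c)\le d_2 .$$
Let $E'_1$ and $E'_2$ be the sums of the first $a$ and the first $b$ summands of $E'$. In all cases we obtain
\begin{equation}\label{three}
\sum|k_i+1|\le e(E'_1)+r_2d_2-e(E'/E'_2).
\end{equation}
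Let $E_i$ be the saturation of $E'_i$ in $E$, and let $Q_i=E_i/E'_i\subset Q$. These subspaces are invariant under $x$ and $T$, and
\begin{equation}\label{sat}
e(E'_1)=e(E_1)-\dim Q_1,\qquad e(E'/E'_2)=e(E/E_2)-\dim(Q/Q_2).
\end{equation}

We now use the Hermitian form. Put $g=\chi_2\chi_3$. By the Cayley--Hamilton theorem on $E/E_1$, the operator $g(x,T)$ maps $Q$ into $Q_1$. Its adjoint $g^*(x,T)$ therefore has rank at most $\dim Q_1$ on $Q$, and hence also on $Q/Q_2$.

Let $T_3$ be the endomorphism induced by $T$ on $E/E_2$. The cokernel of $g^*(x,T)$ on $Q/Q_2$ is a quotient of the cokernel of $g^*(x,T_3)$ on the stalks of $E/E_2$ over the support of $Q$. Its dimension is thus at most the total order of vanishing of $\det g^*(x,T_3)$ on that support. This determinant is the resultant of $\chi_3$ and $g^*$ with respect to $\mu$, divided by a power of the leading coefficient of $\chi_3$ in $\mu$. That coefficient divides $\det A$, so it does not vanish on the support. The resultant is nonzero by coprimality, and its degree in $x$ is at most $d_3(r_2+r_3)+r_3(d_2+d_3)$. Adding the rank and the dimension of the cokernel gives
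\begin{equation}\label{bez}
\dim(Q/Q_2)\le\dim Q_1+r_2d_3+r_3(d_2+2d_3).
\end{equation}

From (\ref{three})--(\ref{bez}),
$$\sum|k_i+1|\le e(E)-e(E/E_1)-e(E/E_2)+(r_2+2r_3)d .$$
The bundles $E/E_1$ and $E/E_2$ have ranks $r_2+r_3$ and $r_3$, and their indices are at least $d$. So the right side is at most $e(E)-(r_2+2r_3)$. This proves (\ref{goal}) unless $r_2=r_3=0$. In that case all $k_i\ge0$, and $\sum|k_i+1|=e(E)-\dim Q<e(E)$. $\Box$

\head{Lemma 2} {\it A primitive pencil of degree $d$ in which all indices of $E$ are at least $d$ has a multiplier.}

\head{Proof} By coprimality there is a real $x_0$ at which $\chi(x_0,\cdot)$ and $\chi^*(x_0,\cdot)$ have no common root. Move $x_0$ to $\infty$ by a real M\"obius transformation preserving the half-planes. This changes neither the hypotheses nor the conclusion.

Write $E=\bigoplus\cO(m_k)$ and $F=\bigoplus\cO(l_i)$. The adjugate of $A$ maps $E\otimes\cO(-d)$ generically onto $F$, so all $l_i\ge0$. The maps $A,B$ act on rows as right multiplication by polynomial matrices, whose $(i,k)$ entries have degree at most $m_k-l_i$. The coefficients at these degrees form matrices $A_\infty,B_\infty$. By the choice of $x_0$, the matrix $T_\infty=A_\infty^{-1}B_\infty$ has no eigenvalue in common with $T_\infty^\dagger$.

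Let $\cZ$ be the space of complex $r\times r$ polynomial matrices. Let $\cH$ be the real space of pairs $(U,U')$ of such matrices with $U=U^*$ and $U'=U'^*$. Define the $\R[x]$-linear map
$$\Phi:\cZ\to\cH,\qquad\Phi(Z)=\big(ZA+(ZA)^*,\ ZB+(ZB)^*\big).$$
For $\kappa\ge0$, let $\cZ_\kappa$ and $\cH_\kappa$ be the subspaces in which the $(k,i)$ entries have degree at most $m_k+l_i+\kappa$ and $m_k+m_i+\kappa$, respectively. We call the coefficients at these degrees the top coefficients.

On top coefficients, $\Phi:\cZ_\kappa\to\cH_\kappa$ acts by
$$Z_\infty\mapsto\big(2\He(Z_\infty A_\infty),\ 2\He(Z_\infty B_\infty)\big).$$
If the image is zero, then $W=Z_\infty A_\infty$ and $WT_\infty$ are skew-Hermitian. Hence $WT_\infty=T_\infty^\dagger W$, which forces $W=0$. Both sides have real dimension $2r^2$, so this action is bijective. Lowering $\kappa$ step by step, we obtain
\begin{equation}\label{ext}
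\cH=\cH_0+\Phi(\cZ),\qquad\cH_0\cap\Phi(\cZ)=\Phi(\cZ_0).
\end{equation}
In particular $\cH/\Phi(\cZ)$ is finite-dimensional. So some real polynomial $\Delta\ne0$ satisfies
\begin{equation}\label{tors}
\Delta\cH\subset\Phi(\cZ).
\end{equation}

Replace $A$ by $A-\varepsilon B$, with $\varepsilon>0$ small. The pencil stays stable and primitive, and a multiplier of the new pencil is a multiplier of the old one. The map $\Phi$ is composed with $(U,U')\mapsto(U-\varepsilon U',U')$, so (\ref{ext}) and (\ref{tors}) persist. By primitivity we can choose $\varepsilon$ so that the new $A$ is invertible at all zeros of $\Delta$.

Suppose there is no multiplier. Every element of $\cZ_0$ is a sum $\sum p_k^*q_k$ with $p_k\in\Gamma(E)$ and $q_k\in\Gamma(F)$. Hence $\Phi(\cZ_0)$ misses the nonempty open convex cone of pairs in $\cH_0$ that are positive definite on $\R$ and have positive definite top coefficients. There is thus a nonzero functional $\varphi(U)+\psi(U')$ on $\cH_0$ that is nonnegative on this cone and zero on $\Phi(\cZ_0)$. By (\ref{ext}) it extends to a functional on $\cH$ that is zero on $\Phi(\cZ)$.

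Extend $\varphi,\psi$ complex-linearly to $\cZ$. Using both $Z$ and $jZ$, we get $\varphi(ZA)+\psi(ZB)=0$ for all $Z$. On the space $\cP$ of all polynomial rows, define the Hermitian forms
$$X(p,u)=\varphi(u^*p),\qquad Y(p,u)=\psi(u^*p).$$
They are not both zero, and both are nonnegative on $\Gamma(E)$. Multiplication by $x$ is self-adjoint for both, and
$$X(qA,u)+Y(qB,u)=0\qquad(q,u\in\cP).$$
By (\ref{tors}) the forms descend to $\cP/\Delta\cP$. There $A$ is invertible, and the last identity reads
$$X(p,u)=-Y(Tp,u).$$
Consequently $Y\ne0$, the operator $T$ is self-adjoint for $Y$, and the radical of $Y$ is invariant under $x$ and $T$. Let $Q$ be the quotient by this radical. It is a quotient sheaf of $E$ supported at zeros of $\Delta$, and it satisfies the hypotheses of Lemma 1.

On $Q$ we have $\chi(x,T)=0$, and taking adjoints gives $\chi^*(x,T)=0$. Suppose $T$ had a real eigenvalue $\mu\le0$ on $Q$. A common eigenvector of $x$ and $T$ would give a point $\zeta$ with $\chi(\zeta,\mu)=\chi(\bar\zeta,\mu)=0$, contrary to stability. Hence the Hermitian forms
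$$Y\big((\tau+(1-\tau)T)p,\,u\big),\qquad0\le\tau\le1,$$
are all nondegenerate. So $-X$ and $Y$ have the same inertia $(n_+,n_-)$ on $Q$. The image $S$ of $\Gamma(E)$ is nonnegative for $Y$ and nonpositive for $-X$. Therefore
$$\dim S\le\min(n_+,n_-)\le\tfrac12\dim Q,$$
which contradicts Lemma 1. $\Box$

\head{Lemma 3} {\it Every stable pencil of degree $d$ in which all indices of $E$ are at least $d$ has a multiplier.}

\head{Proof} We use induction on $r+d$, the case $r=0$ being vacuous. By Lemma 2, two cases remain.

{\it Case 1: $\chi$ has a factor $\mu-\mu_0$.} Stability gives $\mu_0\notin(-\infty,0]$. Let $N$ be the kernel of $B-\mu_0A$, a subbundle of $F$ of some rank $k\ge1$. Let $V\subset E$ be the saturation of the image. Then
$$\deg N\ge\deg F-\deg V=\deg(E/V)-d\ge kd-d\ge0 .$$
So $N$ has a line summand $F_1$ of nonnegative degree. The saturation $E_1$ of $AF_1$ also has nonnegative degree, and $F_1,E_1$ form a subpencil.

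The quotient pencil has degree at most $d$, and the indices of $E/E_1$ are at least $d$. By induction it has a multiplier, whose sections lift to $E$ and $F$ by Property 2(c). The lifted family satisfies (\ref{mult}) for all nonzero $\xi$ that annihilate the fibre of $E_1$.

Choose a complex number $\theta$ with $\re\theta>0$ and $\re(\theta\mu_0)>0$. Adjoin the pairs $(Aq,t\theta q)$, where $t>0$ and $q$ runs through a basis of $\Gamma(F_1)$. They add
$$t\,(\re\theta)\sum_q|\xi(Aq)|^2\qquad\mbox{and}\qquad t\,\re(\theta\mu_0)\sum_q|\xi(Aq)|^2$$
to the two sums in (\ref{mult}). These terms vanish only when $\xi$ annihilates the fibre of $E_1$. The set of pairs $(x,\xi)$ with $x\in\R\cup\{\infty\}$ and $\xi$ of unit length is compact, so (\ref{mult}) holds everywhere for large $t$.

{\it Case 2: $\chi$ has a nonconstant factor in $x$ alone.} Write $\chi=v(x)\chi_0(x,\mu)$, with $\nu=\deg v\ge1$ maximal. The zeros of $v$ lie in the open upper half-plane. Choose $\mu_1$ such that $\chi_0(\zeta,\mu_1)\ne0$ at each such zero $\zeta$. Put $A'=B-\mu_1A$ and $U=A\circ A'^{-1}$. The map
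$$v\,(A'-\tau A)^{-1}=\frac{\operatorname{adj}(A'-\tau A)}{\chi_0(x,\mu_1+\tau)}$$
is regular at $(x,\tau)=(\zeta,0)$. Hence its Taylor coefficients in $\tau$, namely $vA'^{-1}\circ U^k$ for $k\ge0$, are regular at $\zeta$.

Define subsheaves $E_0\subset E$ and $F_0\subset F$ by changing only the stalks at the zeros of $v$:
$$(E_0)_\zeta=\sum_{k\ge0}vU^kE_\zeta,\qquad(F_0)_\zeta=A'^{-1}(E_0)_\zeta .$$
Both $A'$ and $A=U\circ A'$ map $F_0$ into $E_0$, and therefore so does $B$. The new pencil agrees with the old one on the closed lower half-plane, so it is stable.

The degree of a pencil is the number of zeros of $\det A'$ on the sphere. Exactly $\nu$ of these have been removed, so the new degree is $d-\nu$. Multiplication by $v$ maps $E\otimes\cO(-\nu)$ into $E_0$, so the indices of $E_0$ are at least $d-\nu$. By induction the new pencil has a multiplier. It is also a multiplier of the old one, since the fibres over $\R\cup\{\infty\}$ are unchanged. $\Box$

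\medskip
The next lemma is a polynomial form of the Gohberg--Krein factorization \cite{GK60}. Factoring a noncausal multiplier into two filters is a classical device \cite{DV75}.

\head{Lemma 4} {\it Let $W$ be a real $r\times r$ polynomial matrix of degree $2m$ such that $\He W(j\omega)/(1+\omega^2)^m>0$ on $\R\cup\{\infty\}$. Then $W(s)=C(-s)^TV(s)$ with $C,V\in H_r^m$.}

\head{Proof} Matrices with positive definite Hermitian part form a convex set of nonsingular matrices. Hence $\det W(j\omega)/(1+\omega^2)^{rm}$ has winding number zero, and $\det W$ has $rm$ zeros in each open half-plane.

The real Smith form gives a polynomial factorization $W=W_1V$, with the zeros of $\det V$ in $\re s<0$ and those of $\det W_1$ in $\re s>0$. After moving a unimodular factor, we may take $V$ row reduced \cite{Kai80}. Its row degrees $\kappa_i$ then have sum $rm$, and the $i$-th column $u$ of $V^{-1}$ is $O(|s|^{-\kappa_i})$.

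Since $Wu$ is polynomial, $f(s)=u(-s)^TW(s)u(s)$ is analytic for $\re s\le0$. If $\kappa_i>m$, then $f=O(|s|^{-2})$, and Cauchy's theorem gives $\int f(j\omega)\,d\omega=0$. This is impossible because $\re f(j\omega)>0$. So all $\kappa_i$ equal $m$, and $V\in H_r^m$. Then $C(s)=W_1(-s)^T$ also belongs to $H_r^m$. $\Box$

\head{Proof of Theorem 1} Assume (\ref{seg}). Right multiplication by $A(jx)$ and $B(jx)$ defines a stable pencil
$$\cO((r-1)n)^{\oplus r}\to\cO(rn)^{\oplus r}$$
of degree $rn$. Lemma 3 gives a multiplier. Write $\sum p_k^*q_k$ as a polynomial matrix $Z(s)$. Then
\begin{equation}\label{lmi}
\deg Z\le(2r-1)n,\qquad\frac{\He[Z(j\omega)L_\lambda(j\omega)]}{(1+\omega^2)^{rn}}>0\quad(\lambda=0,1;\ \omega\in\R\cup\{\infty\}).
\end{equation}
Since $A$ and $B$ are real, conjugating the coefficients of $Z(s)$ preserves (\ref{lmi}). By averaging we may take $Z$ real.

Lemma 4 gives $ZA=C(-s)^TV$ with $C,V\in H_r^{rn}$. Put
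$$D=\big(C(-s)^T\big)^{-1}Z=VA^{-1}.$$
The first expression has no poles in $\re s\le0$, and the second has none in $\re s\ge0$. So $D$ is a polynomial matrix, and $DA=V$ shows that $D\in H_r^{(r-1)n}$. The matrix $DL_\lambda C^{-1}$ is proper and stable. On the imaginary axis it equals $(C^\dagger)^{-1}ZL_\lambda C^{-1}$, so it is SPR by (\ref{lmi}). Its inverse is SPR by Property 1. $\Box$

\medskip
For Theorem 2 we construct a first-degree segment on the boundary of stability, whose root branches collide pairwise with parallel null vectors. We then perturb it into the stable region. We work with $z=(1-s)/(1+s)$, so that the closed right half-plane becomes $|z|\le1$, and with a parameter $\tau\in J=[-2,2]$. For a rational matrix $f$ put
$$\bar f(z)=\overline{f(\bar z)},\qquad f^\#(z)=f(1/\bar z)^\dagger .$$
In Lemmas 5--7, $r\ge2$ and $r_0=2\lfloor r/2\rfloor$.

\head{Lemma 5} {\it There are M\"obius maps $\rho_1,\dots,\rho_r$ and an involution $i\mapsto i'$ with $\rho_{i'}=\bar\rho_i$ such that the following hold.

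(a) For $i\ne k$, the equation $\rho_i(z)=\rho_k(z)$ has two distinct solutions, called nodes. They are finite and nonzero, and the common values are finite. No three graphs have a common point.

(b) For $i\le r_0$, the map $\rho_i$ takes the unit circle onto $\R\cup\{\infty\}$, and $\rho_i(1)\in(-2,2)$. The nodes of two such maps lie on the circle, with common values in $(-2,2)$.

(c) If $r$ is odd, then $\rho_r(z)=z+\gamma$ with $\gamma>3$. The nodes involving $\rho_r$ and their reflections in the unit circle are $4(r-1)$ distinct points.}

\head{Proof} The function $x=j(z-1)/(z+1)$ is real on the circle, and conjugating its coefficients changes its sign. Start with
$$f_k(x)=\frac{kx+1}{kx-1},\qquad1\le k\le r_0/2,$$
and their mirror images $f_k(-x)$. Any two of these $r_0$ graphs cross transversally at $x=0$ and $x=\infty$, with values $-1$ and $1$.

Perturb $f_1,f_2,\dots$ slightly and in turn, within the real M\"obius maps, keeping the mirror images. Make each new graph avoid the crossings of the earlier graphs, and also their points over $x=0,\infty$. A graph meets its mirror image only over $0$ and $\infty$, so no triple points remain. Small perturbations preserve the two real crossings of each pair. This gives $\rho_1,\dots,\rho_{r_0}$, and their poles are distinct.

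If $r$ is odd, take $\gamma$ large. One solution of $\rho_i(z)=z+\gamma$ approaches the pole of $\rho_i$, and the other tends to infinity. Neither lies on the circle, since this would force $z=\pm1$, where $\rho_i$ is finite. The large solutions are distinct, because two of the first $r_0$ maps agree only on the circle. Their reflections tend to zero. The remaining solutions and their reflections form pairs near distinct poles. This proves (c) and the rest of (a). $\Box$

\medskip
Write $\rho_i=\alpha_i/\beta_i$ with coprime polynomials of degree at most one. The next lemma is an explicit instance of the classical construction of determinantal representations from line bundles on curves \cite{Bea00}.

\head{Lemma 6} {\it There are real $r\times r$ polynomial matrices $P(z),R(z)$ of degree at most one, and polynomial columns $v_1,\dots,v_r$ of degree at most $r-1$, such that $\Lambda(z,\tau)=P(z)+\tau R(z)$ has the following properties.

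(a) $\Lambda(z,\rho_i(z))v_i(z)\equiv0$, while $\det[v_1\ \cdots\ v_r]\not\equiv0$ and $\det R\not\equiv0$.

(b) At each node $\zeta$ of $\rho_i$ and $\rho_k$, we have $v_i(\zeta)=t\,v_k(\zeta)$ for some $t\ne0$.

(c) $\det\Lambda$ is a nonzero constant multiple of $\prod_i(\tau\beta_i-\alpha_i)$.}

\head{Proof} Label the nodes of $\rho_i,\rho_k$ as $\zeta_{ik}$ and $\zeta_{ki}$. Given parameters $t=(t_{ik})$, say that a tuple of functions $(f_1,\dots,f_r)$ {\it matches} if
$$f_i(\zeta_{ik})=t_{ik}f_k(\zeta_{ik})\qquad(i\ne k).$$
Consider two conditions on $t$, in which the $f_i$ are polynomials of degree at most $r-2$:

(I) if $(f_i)$ matches, then all $f_i=0$;

(II) if $(\beta_if_i)$ matches, then all $f_i=0$.

\noindent Each says that a determinant of order $r(r-1)$, polynomial in $t$, is nonzero. Both hold at $t=0$, where each $f_i$ must have $r-1$ distinct zeros.

We also want the matching equations to be invariant under the conjugation $(f_i)\mapsto(\bar f_{i'})$. For nonzero parameters it suffices that $t_{i'k'}=\bar t_{ik}$ when $\bar\zeta_{ik}=\zeta_{i'k'}$, and $t_{k'i'}=1/\bar t_{ik}$ when $\bar\zeta_{ik}=\zeta_{k'i'}$. These requirements link disjoint pairs of coordinates or put single coordinates on the unit circle. No nonzero polynomial in $t$ vanishes on all their solutions. Fix a solution satisfying (I) and (II).

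By (I) the matching equations are independent, so the matching polynomial tuples of degree at most $r-1$ form a space of dimension $r$. Choose a basis fixed by the conjugation, and let $v_i$ be the column of its $i$-th components. Then (b) holds and $v_{i'}=\bar v_i$. Fix a point $z_0$ that is neither a node nor a pole. A tuple in this space that vanishes at $z_0$ can be divided by $z-z_0$, and is zero by (I). Hence the vectors $v_i(z_0)$ are independent.

Consider the $4r$-dimensional space of rows $p(z)+\tau q(z)$ with $\deg p,\deg q\le1$. Send such a row to the tuple $((p+\rho_iq)v_i)_i$. This tuple matches, and has the form $(f_i/\beta_i)$ with $\deg f_i\le r+1$. By (I), these tuples form a space of dimension $r(r+2)-r(r-1)=3r$. The kernel of the map therefore has dimension at least $r$.

Suppose a row in the kernel has $q(z_0)=0$. Then also $p(z_0)=0$. Division by $z-z_0$ gives constant rows $p_0,q_0$ with $\beta_ip_0v_i=-\alpha_iq_0v_i$. Thus $q_0v_i=\beta_if_i$ and $p_0v_i=-\alpha_if_i$ for polynomials $f_i$. One of $\alpha_i,\beta_i$ has degree one, so $\deg f_i\le r-2$. By (II) all $f_i$ vanish, and $p_0=q_0=0$.

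The kernel therefore has dimension exactly $r$, and its rows are determined by $q(z_0)$. It is invariant under conjugation of coefficients. Take a real basis as the rows of $\Lambda$. Then (a) holds. From $\Lambda v_i=(\tau-\rho_i)Rv_i$ we get
$$\det\Lambda=\frac{\det R}{\prod\beta_i}\,\prod(\tau\beta_i-\alpha_i).$$
The first factor is a polynomial by Gauss's lemma. It is constant because the second already has degree $r$ in $z$. $\Box$

\medskip
For $0<\varepsilon<1$ put $\Lambda_\varepsilon(z,\tau)=\Lambda((1-\varepsilon)z,\tau)$. By Lemmas 5 and 6(c), this matrix is nonsingular for $|z|\le1$ and $\tau\in J$.

\head{Lemma 7} {\it For all sufficiently small $\varepsilon>0$, no nonzero $Z(z)=\sum_{k=-(r-1)}^{r-2}Z_kz^k$ satisfies $\He(Z\Lambda_\varepsilon)\ge0$ for all $|z|=1$ and $\tau\in J$.}

\head{Proof} Otherwise, normalized solutions converge to some $Z\ne0$ along a sequence $\varepsilon\to0$. For real $\tau$ put
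$$\Theta(z,\tau)=Z\Lambda+(Z\Lambda)^\#.$$
This matrix is affine in $\tau$, and positive semidefinite for $|z|=1$, $\tau\in J$. The scalar functions $v_i^\#\Theta v_i$ and
$$g_{ik}=v_i^\#ZRv_k$$
are Laurent polynomials in $z$ with exponents between $-2(r-1)$ and $2(r-1)$. Such a function is zero if it has more than $4(r-1)$ nonzero roots, counted with multiplicity.

{\it Step 1: $\Theta\equiv0$.} Let $i\le r_0$, and let $z$ be on the circle near $1$. The affine function $\tau\mapsto v_i^\dagger\Theta v_i$ is nonnegative on $J$ and vanishes at the interior point $\rho_i(z)$, so it is zero. By semidefiniteness and analytic continuation, $\Theta v_i\equiv0$. This suffices when $r$ is even.

When $r$ is odd, put $h=v_r^\#\Theta v_r$. By Lemma 6(b), $h$ vanishes at all nodes involving $\rho_r$. Since $h^\#=h$, it also vanishes at their reflections. For $\tau=\gamma\pm1$ it has the further root $z=\pm1$, because $\Lambda v_r=0$ there. So $h$ is identically zero for two values of $\tau$, and hence for all. Semidefiniteness gives $\Theta v_r\equiv0$.

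{\it Step 2: $g_{ik}\equiv0$ unless $i=k\le r_0$.} Step 1 says that $(ZP)^\#=-ZP$ and $(ZR)^\#=-ZR$. Evaluate $v_i^\#ZPv_k$ in two ways, using $Pv_k=-\rho_kRv_k$ and the same relation for $i$. This gives
$$(\rho_k-\rho_i^\#)\,g_{ik}=0 .$$
We have $\rho_i^\#=\rho_i$ for $i\le r_0$. For odd $r$, the map $\rho_r^\#=z^{-1}+\gamma$ is none of the $\rho_k$. The claim follows.

{\it Step 3: $g_{ii}\equiv0$ for $i\le r_0$.} By Step 2 and Lemma 6(b), $g_{ii}$ vanishes at the $2(r-1)$ distinct nodes involving $\rho_i$. It also vanishes at the pole of $\rho_i$, where $Rv_i=0$. We show that each node accounts for two roots. Since $g_{ii}^\#=-g_{ii}$, a node off the circle contributes itself and its reflection, and these are all distinct by Lemma 5(c).

For the nodes on the circle, let $|z|=1$ and $\tau=\rho_i(z)\in J$. Then $\Lambda_\varepsilon v_i=-\varepsilon z(\partial_z\Lambda)v_i$. Dividing the assumed inequality by $\varepsilon$ and passing to the limit gives
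$$-\re\big(z\,v_i^\dagger Z(\partial_z\Lambda)v_i\big)\ge0 .$$
Differentiation of the identity in Lemma 6(a) gives
$$-(\partial_z\Lambda)v_i=\rho_i'Rv_i+\Lambda v_i',$$
and $v_i^\dagger Z\Lambda=-(Z\Lambda v_i)^\dagger=0$ by Step 1. Hence $\re(z\rho_i'g_{ii})\ge0$. On the circle both $z\rho_i'$ and $g_{ii}$ are purely imaginary, and $z\rho_i'\ne0$. So their product is real and nonnegative on an arc around each node, and each of these nodes is at least a double root.

Thus $g_{ii}$ has at least $4(r-1)+1$ roots, and is zero.

All $g_{ik}$ now vanish. By Lemma 6(a) this forces $Z=0$, a contradiction. $\Box$

\head{Proof of Theorem 2} An SPR matrix and its inverse are both proper. Hence $m=\deg C$ equals $\deg(DA)=\deg D+n$, and it suffices to prove $m\ge rn$. This is clear for $r=1$. For $r\ge2$, fix $\varepsilon$ as in Lemma 7 and put
\begin{equation}\label{example}
L_\lambda(s)=(1+s)^n\,\Lambda_\varepsilon(z^n,4\lambda-2),\qquad A=L_0,\quad B=L_1 .
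\end{equation}
These real polynomial matrices satisfy (\ref{seg}).

The matrix
$$\widehat Z=\frac{C(-s)^T}{(1-s)^m}\cdot\frac{D(s)}{(1+s)^{m-n}}$$
is a Laurent polynomial in $z$ with exponents between $-m$ and $m-n$. Since $DL_\lambda C^{-1}$ is SPR, the matrix $\He[\widehat Z(z)\Lambda_\varepsilon(z^n,\tau)]$ is positive semidefinite for $|z|=1$, $\tau\in J$, and is definite for all but finitely many such $z$.

Average $\widehat Z(\eta z)$ over the $n$-th roots of unity $\eta$. The result has the form $Z(z^n)$, where $Z\ne0$ has exponents between $-\lfloor m/n\rfloor$ and $\lfloor m/n\rfloor-1$, and $\He(Z\Lambda_\varepsilon)\ge0$ for $|z|=1$, $\tau\in J$. Lemma 7 gives $\lfloor m/n\rfloor\ge r$. $\Box$

\head{Proof of Theorem 3} Put $u=(1,s)^T$, $w=(-s,1)^T$ and $N=uw^T/(s+1)^3$. Then $L_\lambda=(I+\lambda tN)A$. Since $w^Tu=0$, we have $\det L_\lambda=(s+1)^6$, and (\ref{seg}) holds.

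An analytic matrix $G$ on $\re s>0$ with $\He G\ge0$ has a constant left kernel. To see this, let $\xi^\dagger G(s_0)=0$. The minimum principle gives $\re\,\xi^\dagger G\xi\equiv0$, so $G\xi=-G^\dagger\xi$. This vector is both analytic and antianalytic, and it vanishes at $s_0$. Hence $\xi^\dagger G\equiv0$.

Suppose that $K_tA^{-1}$ and $K_tB^{-1}$ are SPR along a sequence $t\to\infty$. Let $G_t=AK_t^{-1}$, scaled by a positive number so that $\|G_t(1)\|=1$. Both $G_t$ and $(t^{-1}I+N)G_t$ have nonnegative Hermitian part on $\re s>0$. Analytic functions with nonnegative real part that are bounded at one point form a normal family. Applying this to the functions $\xi^\dagger G_t\xi$, we obtain an analytic limit $G\ne0$ with $\He G\ge0$ and $\He(NG)\ge0$.

The constant left kernel of $NG$ contains $w(s)^T$ for every $s$, and these rows span the whole space. So $NG\equiv0$, which means $w^TG\equiv0$. The same argument applied to $G$ gives $G\equiv0$, a contradiction. The assertion for filters on the right follows by transposition, which exchanges $u$ and $w$. $\Box$

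\head{Proof of Theorem 4} If (ii) holds, then $I+\lambda M$ is nonsingular on the extended imaginary axis for all $\lambda\in[0,1]$. The argument principle and continuity from $\lambda=0$ give (i).

Assume (i). Take a real right coprime fraction $M=NA^{-1}$ with $A$ column reduced \cite{Kai80}. Its column degrees $n_k$ have sum $d$, those of $N$ are at most $n_k$, and $a=\det A$ is Hurwitz of degree $d$. With $B=A+N$ we have $L_\lambda=(I+\lambda M)A$. So $A,B$ define a stable pencil
$$\cO(d)^{\oplus r}\to\bigoplus_k\cO(d+n_k)$$
of degree $d$. Let $Z(s)=\sum p_k^*q_k$ come from Lemma 3. Its $k$-th row has degree at most $2d+n_k$. As $A$ is column reduced,
$$\Pi_0=\frac{\big(A(-s)^T\big)^{-1}Z(s)}{(\alpha^2-s^2)^d}$$
is proper. On the imaginary axis,
$$\Pi_0(I+\lambda M)=\frac{(A^\dagger)^{-1}ZL_\lambda A^{-1}}{(\alpha^2+\omega^2)^d}.$$
By (\ref{mult}) and column reducedness, this has positive definite Hermitian part for all $\omega\in\R\cup\{\infty\}$.

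Multiply $\Pi_0$ by $a(s)a(-s)/(\alpha^2-s^2)^d$, which is positive on the extended axis. The result is proper, with a polynomial numerator over $(\alpha^2-s^2)^{2d}$. Taking real parts of the coefficients of the numerator gives (ii).

For the last assertion we may rescale $s$ so that $\alpha=1$. Take (\ref{example}) with $n=1$ and $r=d$, and put $M=BA^{-1}-I$. Its McMillan degree is at most $d$. A proper multiplier $\Pi$ with denominator $(1-s^2)^\nu$ is a Laurent polynomial in $z$ with exponents between $-\nu$ and $\nu$. Then $Z=\Lambda_\varepsilon(z,-2)^\#\,\Pi$ has exponents between $-\nu-1$ and $\nu$, and $\He(Z\Lambda_\varepsilon)>0$ for $|z|=1$, $\tau\in J$. Lemma 7 gives $\nu\ge d-1$. $\Box$

\head{Remark 1} Although existence is proved by duality, the filters can be computed. Condition (\ref{lmi}) is linear in $Z$. By the Kalman--Yakubovich--Popov lemma it is a system of linear matrix inequalities whose size depends only on $r$ and $n$. One feasibility problem and the factorization of Lemma 4 produce $C$ and $D$.

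\head{Remark 2} None of the degree bounds depends on the stability margin. The exponent $2d$ in Theorem 4 is also independent of the number of channels and of the pole location $\alpha$. Infeasibility at this order proves that the loop is not robustly stable.

\head{Remark 3} The substitution $z=(1-s)/(1+s)$ gives the discrete-time form of Theorem 1. Suppose $A(z),B(z)$ are real of degree at most $n$, and every $L_\lambda$ is nonsingular for $|z|\le1$. Then there are real $C(z),D(z)$ of degrees at most $rn$ and $(r-1)n$, nonsingular for $|z|\le1$, with $\He[C(DL_\lambda)^{-1}]>0$ there.

\head{Remark 4} Theorem 2 concerns polynomial degrees, over all segments satisfying (\ref{seg}). For $r>1$ it does not determine the best degrees in the subclass of monic pairs. The best exponent in Theorem 4 has only been located between $d-1$ and $2d$.

\end{document}
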